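\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\coh}{coh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ex}{\mathop{\bf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}

\begin{document}
\title{A random purification channel without symmetry\\ with applications to thermal states}
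\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known random purification channels adapt to a family of quantum states by twirling over a symmetry group.
We show that this is unavoidable if the channel is to be exact, and unnecessary otherwise.
For any regular family with $D$ parameters, we construct a channel that maps $n$ copies of an unknown member to $n$ copies of a random purification, up to error~$\eps$, where the purification carries only $O(D\log^3(DL/\eps))$ bits of randomness.
Here $L$ is a regularity constant. The bound depends neither on $n$ nor on the dimension, and it applies as soon as $n$ exceeds a polynomial in $D$, $L$, $1/\eps$ and the number of qubits.
We prove a matching lower bound, including the third power of the logarithm.
As applications, we obtain purification and compression protocols for thermal states of interacting lattice systems at any fixed temperature.
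\end{abstract}

\section{Introduction}
A mixed state has many purifications, and no physical process selects a fixed one for every input.
It is, however, possible to draw one at random.
The random purification channel~\cite{TWZ25,PSTW25,GML25} satisfies
\begin{align}\label{eq:intro}
 \cP[\rho^{\ot n}] = \Ex_{\psi}\,\psi^{\ot n}
\end{align}
for every state~$\rho$ on~$\C^d$, where $\psi$ is a uniformly random purification of~$\rho$.
Many questions about mixed states reduce in this way to questions about pure states.

The reduction has a price.
Even if $\rho$ belongs to a family with a handful of parameters, $\psi$ has about $d^2$ of them.
Walter and Witteveen~\cite{WW25} showed how to avoid this when the family is governed by a compact group~$G$: it then suffices to randomize the purification over~$G$.
In particular, fermionic Gaussian states can be given Gaussian purifications, so that the number of parameters grows only by a constant factor.
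But most families of interest have no such group.
For the thermal states of a generic spin chain, the relevant group is the full unitary group.

Is the amount of randomness in~\eqref{eq:intro} dictated by the symmetry of the family, or by its number of parameters?
To make the question precise, say that a channel~$\cP$ \emph{purifies $n$ copies of a family $(\rho_\theta)$ with error~$\eps$ and $s$ bits of randomness} if, for every~$\theta$, there is a probability distribution on at most $2^s$ purifications $\psi$ of~$\rho_\theta$ such that
\begin{align*}
 \tfrac12\bigl\|\cP[\rho_\theta^{\ot n}]-\Ex_\psi\,\psi^{\ot n}\bigr\|_1\le\eps .
\end{align*}
The channel does not know~$\theta$, no copies are lost, and the error refers to all $n$ copies jointly.

In this work, we answer the question.
For $\eps=0$ the randomness is dictated by symmetry.
For inverse polynomial~$\eps$ it is bounded by the number of parameters, up to logarithms whose power we determine.
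Our channel works as follows:
\begin{enumerate}[noitemsep]
 \item Spend a small fraction of the copies on a rough estimate~$\sigma$ of the state.
 \item Transfer a few collective observables of the other copies, coherently, to a bosonic memory.
 \item Write the memory onto $n$ fresh copies of a purification of~$\sigma$.
\end{enumerate}
The difficulty lies in choosing the observables.
By the theory of sufficiency~\cite{Tak72,Pet86}, a lossless choice must be invariant under the modular flow $X\mapsto\sigma^{it}X\sigma^{-it}$, and the orbit of a single observable typically spans almost $d^2$ dimensions.
We replace the projection onto this span by a resolvent of a weighted time average.
A contour shift shows that the resolvent is a contraction, which is what makes it physically realizable, and a quadrature shows that it is close to an operator of very small rank.

\subsection{Random purification channel for general families}
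Let $\Theta\subseteq\R^D$ be compact and convex, and let $(\rho_\theta)_{\theta\in\Theta}$ be a continuously differentiable family of states on~$\C^d$, of any rank.
For $L\ge2$, we call the family \emph{$L$-regular} if it has the following two properties.
\begin{enumerate}[label=(R\arabic*)]
\item \emph{Smoothness:} There are Hermitian matrices $Y_a(\theta)$ with $\partial_a\rho_\theta=Y_a(\theta)\rho_\theta+\rho_\theta Y_a(\theta)$, such that $Y_\theta(v)=\sum_av_aY_a(\theta)$ satisfies $\|Y_\theta(v)\|\le L|v|$ and $\|Y_\theta(v)-Y_{\theta'}(v)\|\le L^2|v|\,|\theta-\theta'|$.
\item \emph{Identifiability:} For every~$m$, some measurement on $m$ copies returns $\hat\theta\in\Theta$ with $\Ex|\hat\theta-\theta|^2\le L^2/m$ for all~$\theta$.
\end{enumerate}
Every smoothly embedded family of constant rank is regular for some~$L$ (Section~\ref{sub:examples}).

\begin{thm}[Random purification for general families]\label{thm:main}
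There is a universal constant~$C$ such that the following holds.
For any $L$-regular family with $D$ parameters, any $0<\eps\le\frac12$, and any $n\ge(DL\log(2d)/\eps)^C$, there is a channel that purifies $n$ copies with error~$\eps$ and
\begin{align*}
 s=O\bigl(D\log^3(DL/\eps)\bigr)
\end{align*}
bits of randomness. Its reference system is~$\C^d$.
The channel factors through a memory of $O(D\log^3(DL/\eps))$ qubits and $\lceil D\log_2(1+2\sqrt n\operatorname{diam}\Theta)\rceil$ classical bits.
\end{thm}

One logarithm counts modular frequencies, one counts modular times, and one counts the digits of each random coordinate.
All three are necessary.

\begin{thm}[Randomness lower bound]\label{thm:lower}
There are universal constants $c,C>0$ such that, for any $D$ and any $0<\eps\le(2D)^{-C}$, there is an $O(D)$-regular family with $D$ parameters that has the following property.
For all sufficiently large~$n$, any channel that purifies $n$ copies with error~$\eps$ needs at least $cD\log^3(1/\eps)$ bits of randomness, whatever its reference system.
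\end{thm}

\subsection{Classification of exact random purification channels}
For exact channels we can describe every possible output, with no regularity assumption.
Identify a vector in $\C^d\ot\C^r$ with a $d\times r$ matrix~$M$, and write $[M]=\kb MM$.
The purifications of an invertible state~$\rho$ are then the matrices $\sqrt\rho\,U$, where $U$ is a coisometry, that is, $UU^\dagger=I$.

\begin{thm}[Exact random purification requires symmetry]\label{thm:exact}
Let $\cF$ be any set of invertible states on~$\C^d$, and let $G_\cF$ be the closed group generated by the unitaries $\rho^{it}\sigma^{-it}$ for $\rho,\sigma\in\cF$ and $t\in\R$.
Fix $n$ and~$r$. For each $\rho\in\cF$, let $\Psi_\rho$ be a mixture of $n$-th tensor powers of purifications of~$\rho$ in $\C^d\ot\C^r$.
A channel with $\cP[\rho^{\ot n}]=\Psi_\rho$ for all $\rho\in\cF$ exists if and only if there is a probability measure~$\nu$ on coisometries, independent of~$\rho$, such that
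\begin{align}\label{eq:exact}
 \Psi_\rho=\int\!\!\int_{G_\cF}[\sqrt\rho\,gU]^{\ot n}\,dg\,d\nu(U)\qquad(\rho\in\cF).
\end{align}
\end{thm}

Thus every exact channel acts on the family as a twirl of the kind found in~\cite{WW25}, followed by an independent random isometry on the reference system.
For example, if $\cF$ consists of the invertible fermionic Gaussian states, then $G_\cF$ is the group of Gaussian unitaries up to phases, so the Gaussian twirl of~\cite{WW25} cannot be reduced.

\subsection{Application: Purification and compression of thermal states}
Consider $N$ qubits on a lattice of fixed dimension.
Let $H_1,\dots,H_D$ be the sums over disjoint nonempty sets of non-identity Pauli operators of bounded range.
For any constant $\beta>0$, put
\begin{align}\label{eq:gibbs}
 \rho_\theta=\frac{e^{-H(\theta)}}{\tr e^{-H(\theta)}},\qquad H(\theta)=\sum_a\theta_aH_a,\qquad\theta\in[-\beta,\beta]^D.
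\end{align}
This covers models with independent couplings, where $D=O(N)$, and translation-invariant models, where $D=O(1)$.

\begin{cor}[Thermal states]\label{cor:gibbs}
For the family~\eqref{eq:gibbs} and any $n\ge\operatorname{poly}(N/\eps)$:
\begin{enumerate}[noitemsep]
\item $n$ copies can be purified with error~$\eps$ and $O(D\log^3(N/\eps))$ bits of randomness.
\item $n$ copies can be stored in $O(D\log^3(N/\eps))$ qubits and $\frac D2\log_2n+O(D\log 2D)$ classical bits, and all of them can be recovered with total error~$\eps$.
\item If the $iH_a$ generate the Lie algebra $\mathfrak{su}(2^N)$ and $n\le2^N$, then exact purification needs at least $nN$ bits of randomness.
\end{enumerate}
\end{cor}

For a translation-invariant model, polylogarithmically many qubits and a short classical record therefore hold an arbitrarily large number of copies of an unknown $N$-qubit thermal state.

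Our results concern copies, randomness and memory.
We do not claim that the channel is computationally efficient.
Since it calls the estimator in~(R2), it also says nothing about learning from fewer copies than that estimator needs.
We have not tried to optimize the polynomial threshold for~$n$.

\paragraph*{Related work.}
The closest earlier result is~\cite{WW25}, which essentially contains the ``if'' direction of Theorem~\ref{thm:exact}.
Further constructions treat bosonic Gaussian states~\cite{MGC25,CFG26} and covariant states~\cite{YOPG26}. All of them rely on a group.
Impossibility results for other versions of purification appear in~\cite{LT26,TB26}.
The ``only if'' direction of Theorem~\ref{thm:exact} is a short consequence of the Koashi--Imoto theorem~\cite{KI02}.

Estimating roughly and then passing to a bosonic model is the strategy of quantum local asymptotic normality~\cite{KG09}.
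Yang, Bai, Chiribella and Hayashi~\cite{YBCH18} used it to compress smooth families in fixed dimension as $n\to\infty$, with the same leading term $\frac D2\log n$.
What is new here is that the number of modes is nearly linear in~$D$, that $n$ need only be polynomial in~$\log d$, and that the output is purified.
Our pointer coupling is of the type introduced by Arthurs and Kelly~\cite{AK65}, and the count of $\log^2(1/\eps)$ quadrature nodes is familiar from approximation theory~\cite{TW14}.
Monotonicity of Fisher information was used as an obstruction to producing pure states by Marvian~\cite{Mar20}.

\section{Preliminaries and Notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for Hilbert space norms.
For real vectors we use $|\cdot|$ and $|\cdot|_1$.
Implicit constants are universal, except that for thermal states they may depend on $\beta$, the lattice dimension and the range.

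Let $\cM=\C^{d\times d}$, with $\ip AB=\tr A^\dagger B$.
A unit vector $M\in\cM$ purifies $MM^\dagger$.
Operators on the system act on~$M$ from the left, and operators on the reference act from the right.
For Hermitian kernels we write $k\preceq k'$ if $\sum_{i,j}\bar c_ic_j(k'-k)(v_i,v_j)\ge0$ for all finite lists of points $v_i$ and complex numbers~$c_i$.

\subsection{Modular operator}
Let $\sigma$ be an invertible state and $\xi=\sqrt\sigma$.
A matrix $X$ is \emph{centered} if $\tr\sigma X=0$.
The modular operator $\Delta X=\sigma X\sigma^{-1}$ is positive on~$\cM$, and we set $\omega=\log\Delta$.
In an eigenbasis of~$\sigma$ with eigenvalues~$p_i$, the operator $f(\omega)$ multiplies the $(i,j)$ entry by $f(\log p_i-\log p_j)$.
Hence it commutes with multiplication by powers of $\sigma$ on either side, and it preserves centered matrices.
It preserves Hermitian matrices if $f(-x)=\overline{f(x)}$.
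Note also that $\xi X=\Delta^{1/2}(X\xi)$.

\begin{lem}\label{lem:cutoff}
Let $\Omega>0$, and let $P_-,P_0,P_+$ be the spectral projections of~$\omega$ onto $(-\infty,-\Omega)$, $[-\Omega,\Omega]$, $(\Omega,\infty)$.
\begin{enumerate}[noitemsep]
\item Each of them increases the operator norm of a matrix by a factor of at most $O(\log2d)$.
\item If $X=P_0X$, then $\|\Delta^zX\|\le e^{\Omega|\Re z|}\|X\|$ for all $z\in\C$.
\item If $X=P_-X$, then $\|X^\dagger\xi\|_2\le e^{-\Omega/2}\|X\xi\|_2$.
\end{enumerate}
\end{lem}
\begin{proof}
The map $P_-$ keeps the entries with $\log p_i+\Omega<\log p_j$.
Replace the at most $2d$ numbers being compared by their ranks, written in binary, and sort the kept entries by the first digit at which the two ranks differ.
Each digit contributes a map $X\mapsto\sum_kQ_kXQ_k'$, with two families of mutually orthogonal projections, and such a map is a contraction.
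The same applies to~$P_+$, and $P_0=I-P_--P_+$.
The second claim is the Phragm\'en--Lindel\"of principle, since $z\mapsto\Delta^zX$ has exponential type at most~$\Omega$ and norm $\|X\|$ on the imaginary axis.
For the third, $\|X^\dagger\xi\|_2=\|\xi X\|_2=\|\Delta^{1/2}(X\xi)\|_2$.
\end{proof}

\subsection{Coherent states and Gaussian channels}
The bosonic Fock space over a finite-dimensional Hilbert space~$\cK$ contains the coherent vectors $\coh(z)=e^{-\|z\|_2^2/2}\bigoplus_kz^{\ot k}/\sqrt{k!}$.
They satisfy
\begin{align}\label{eq:overlap}
 \ip{\coh(z)}{\coh(z')}=e^{-\|z-z'\|_2^2/2+i\Im\ip z{z'}}.
\end{align}
So the two vectors are within $(1+\|z\|_2)\|z-z'\|_2$ in norm, and the two states are within $\|z-z'\|_2$ in trace distance.
The Weyl operators $W(v)$, for $v\in\cK$, satisfy $W(v)W(v')=e^{-i\Im\ip v{v'}}W(v+v')$ and have expectation $e^{2i\Re\ip vz-\|v\|_2^2/2}$ in $\coh(z)$.

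We use the standard criterion for Gaussian channels~\cite{HW01}.
Let $W'(v)$ be Weyl operators of another bosonic system, whose generators depend real-linearly on $v\in\cK$, with $W'(v)W'(v')=e^{-i\varsigma(v,v')}W'(v+v')$.
If $\mathsf N$ is a real symmetric bilinear form with
\begin{align}\label{eq:gaussian}
 \mathsf N(v,v')+i\Im\ip v{v'}-i\varsigma(v,v')\succeq0,
\end{align}
then there is a channel whose adjoint maps $W(v)$ to $e^{-\mathsf N(v,v)/2}W'(v)$.

For a unit vector $\zeta\in\cM$, there is an isometry $V_\zeta$ from $\Sym^n(\cM)$ into the Fock space over~$\cM$, given by
$V_\zeta(\alpha\zeta+w)^{\ot n}=\bigoplus_k\binom nk^{1/2}\alpha^{n-k}w^{\ot k}$ for $w\perp\zeta$.

\begin{lem}\label{lem:coherent}
Let $B\ge1$ and $z\perp\zeta$ with $\|z\|_2\le B$.
If $\psi$ is a unit vector with $\|\psi-\zeta-z/\sqrt n\|_2\le B^2/n$, then
$\|V_\zeta\psi^{\ot n}-e^{in\vartheta}\coh(z)\|_2=O(B^3/\sqrt n)$, where $\vartheta=\arg\ip\zeta\psi$.
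\end{lem}
\begin{proof}
We may assume $B^2\le\sqrt n/2$.
Write $\psi=e^{i\vartheta}(\alpha\zeta+w)$ with $\alpha>0$ and $w\perp\zeta$.
Then $\vartheta=O(B^2/n)$ and $\|\sqrt n\,w-z\|_2=O(B^2/\sqrt n)$.
The amplitudes of $V_\zeta(\alpha\zeta+w)^{\ot n}$ and $\coh(\sqrt n\,w)$ are the square roots of a binomial and a Poisson distribution, both of mean $n\|w\|_2^2$.
By Le Cam's inequality, these distributions are within $2n\|w\|_2^4$ in $\ell^1$ norm.
So the two vectors are within $O(B^2/\sqrt n)$. Now apply~\eqref{eq:overlap}.
\end{proof}

\section{A random purification channel for general families}
We first construct the channel near a known state.
Fix an invertible state $\sigma=\xi^2$ and centered Hermitian matrices $Y_1,\dots,Y_D$ of norm at most one, and write $Y(u)=\sum_au_aY_a$.

\begin{thm}[Random purification for general families, local version]\label{thm:local}
Let $b\ge1$, $0<\eps\le\frac12$ and $\delta=(\eps/(Db))^4$.
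Let $n\ge(\delta^{-1}\log2d)^C$ for a sufficiently large universal~$C$, and let $(1-\eps/b)n\le n'\le n$.
There are a channel $\mathcal E$ from $(\C^d)^{\ot n'}$ to a memory and a channel $\mathcal D$ from the memory to $\cM^{\ot n}$ with the following properties:
\begin{enumerate}
\item \emph{Size of the memory:} The memory has $O(D\log^3(1/\delta))$ qubits.
\item \emph{Random purification of nearby states:} Suppose that $\rho$ has a purification $M\in\cM$ with
\begin{align}\label{eq:near}
 \|M-\xi-Y(u)\xi/\sqrt n\|_2\le b^2/n,\qquad|u|_1\le b.
\end{align}
Then $\mathcal D\mathcal E[\rho^{\ot n'}]$ is within trace distance $O(\eps)$ of a mixture of $2^{O(D\log^3(1/\delta))}$ states of the form $[MU]^{\ot n}$ with $U$ unitary.
\end{enumerate}
\end{thm}

\subsection{Choice of observables}
For Hermitian~$E$, moving $\xi$ in the direction $i\xi E$ changes the purification and leaves the state fixed.
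We call these \emph{gauge directions}.
The memory should end up in a coherent state at $Y(u)\xi$, displaced by noise that may be large in gauge directions but must be small in all others.
The next lemma assigns an observable of the system to each quadrature of a small memory in a way that makes this possible.

\begin{lem}\label{lem:key}
Let $0<\delta\le1/(2D)$.
There are a complex subspace $\cK\subseteq\xi^\perp$, a real-linear map $v\mapsto O_v$ from $\cK$ to centered Hermitian matrices, and centered Hermitian matrices $E_1,\dots,E_q$ with $g_j=i\xi E_j\in\cK$, such that the following hold.
\begin{enumerate}
\item \emph{Size:} Both $q$ and $\dim\cK$ are $O(D\log^2(1/\delta))$. We have $\|g_j\|_2\le\delta^{-O(1)}$, while $\|E_j\|$ and $\|O_v\|/\|v\|_2$ are at most $\delta^{-O(1)}\log2d$.
\item \emph{Means:} Define $z_a\in\cK$ by $\Re\ip v{z_a}=\Re\ip{O_v\xi}{Y_a\xi}$ for all $v\in\cK$. There are real numbers $h_{aj}$ with $|h_{aj}|\le\delta^{-O(1)}$ and
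$\|z_a-Y_a\xi-\sum_jh_{aj}g_j\|_2=O(\delta)$.
\item \emph{Covariances:} We have $\ip{O_v\xi}{O_{v'}\xi}\preceq\ip v{v'}+\mathsf C(v,v')$, where, for a universal constant~$C_0$,
\begin{align*}
 \mathsf C(v,v')=C_0\delta\Re\ip v{v'}+\sum_j\Re\ip{g_j}v\Re\ip{g_j}{v'}.
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Omega=2\log(1/\delta)$ and $\mu=\delta^3/\Omega$, and use the projections of Lemma~\ref{lem:cutoff}.
Since $P_+Y_a=(P_-Y_a)^\dagger$, we have $\|P_+Y_a\xi\|_2\le\delta$.
We treat the other two frequency ranges in turn.

\paragraph{A contraction for the middle frequencies:}
Let $C_1,\dots,C_{2D}$ be the centered Hermitian matrices $\cosh(\omega/4)P_0Y_a$ and $i\sinh(\omega/4)P_0Y_a$.
By Lemma~\ref{lem:cutoff}, their norms are at most $\delta^{-O(1)}\log2d$.
Let $y_k=\sigma^{1/4}C_k\sigma^{1/4}$.
If $x=P_0Y_a\xi$, then $x^\dagger=\Delta^{1/2}x$, and the two vectors $y_k$ belonging to~$a$ are $(x+x^\dagger)/2$ and $(x-x^\dagger)/2i$.
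In particular $\|y_k\|_2\le1$.
Consider the following operators on~$\cM$:
\begin{align*}
 J=\sum_k\kb{y_k}{y_k},\qquad f(z)=\sech(z)\,\Delta^{1/4+iz}J\Delta^{-1/4-iz},\qquad\Gamma=\int_\R f(t)\,dt.
\end{align*}
On the strip $|\Im z|\le1$, the function $f$ is holomorphic and $\|f(z)\|=O(De^{5\Omega/2}e^{-|\Re z|})$.
We may therefore move the contour to $\R+i/4$.
Since $\Re\sech(t+i/4)\ge\frac12\sech t$, this gives
\begin{align}\label{eq:accretive}
 \Re\ip x{\Gamma x}\ge\frac12\sum_k\int_\R\sech(t)\,|\ip x{\Delta^{it}y_k}|^2\,dt\ge0\qquad(x\in\cM).
\end{align}
Hence $\|(\Gamma+\mu)x\|_2^2\ge\|\Gamma x\|_2^2+\mu^2\|x\|_2^2$.
It follows that $S_\infty=\Gamma(\Gamma+\mu)^{-1}$ and $I-S_\infty=\mu(\Gamma+\mu)^{-1}$ are both contractions.

We claim that $S_\infty$ almost fixes each~$y_k$.
Let $\bar y_k$ be the average of $\Delta^{it}y_k$ over $0\le t\le\delta/\Omega$, so that $\|\bar y_k-y_k\|_2\le\delta$.
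For a unit vector~$x$, put $x'=\mu(\Gamma^\dagger+\mu)^{-1}x$.
Then $\Re\ip{x'}{\Gamma x'}\le\mu\Re\ip{x'}x\le\mu$.
By Cauchy--Schwarz and~\eqref{eq:accretive},
\begin{align*}
 |\ip x{(I-S_\infty)\bar y_k}|^2=|\ip{x'}{\bar y_k}|^2=O(\mu\Omega/\delta)=O(\delta^2).
\end{align*}
Thus $\|(I-S_\infty)y_k\|_2=O(\delta)$, and so $\|(I-S_\infty)P_0Y_a\xi\|_2=O(\delta)$.

\paragraph{Reducing the rank:}
Let $\Gamma'=h\sum_{|lh|\le t_0}f(lh)$, where $l$ runs over the integers.
For a decaying holomorphic function on our strip, the trapezoidal rule on~$\R$ has error at most $2/(e^{2\pi/h}-1)$ times the largest $L^1$ norm on a horizontal line~\cite[Thm.~5.1]{TW14}.
Adding the truncation error, we find $\|\Gamma'-\Gamma\|=O(De^{5\Omega/2}(e^{-2\pi/h}+e^{-t_0}))$.
We take $1/h=t_0$ to be a large constant times~$\Omega$, so that $\|\Gamma'-\Gamma\|\le\delta\mu$.
Then $\|(\Gamma'+\mu)^{-1}\|\le2/\mu$, and by the resolvent identity
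\begin{align*}
 S=\Gamma'(\Gamma'+\mu)^{-1}\qquad\text{satisfies}\qquad\|S-S_\infty\|\le2\delta.
\end{align*}

Now $\Delta^{1/4}y_k=\xi C_k$ and $\Delta^{-1/4}y_k=C_k\xi$.
If we list the centered Hermitian matrices $\Delta^{ilh}C_k$ as $A_1,\dots,A_q$, then $q=O(D\Omega^2)$ and
\begin{align*}
 \Gamma'=\sum_j\alpha_j\kb{\xi A_j}{A_j\xi},\qquad0<\alpha_j\le1,\qquad\|A_j\xi\|_2\le e^{\Omega/4}.
\end{align*}
The numbers $\ip{A_l\xi}{\xi A_j}=\tr\xi A_l\xi A_j$ are real.
So $\Gamma'+\mu$ preserves the \emph{real} span of the vectors $\xi A_j$, and so does its inverse.
We conclude that
\begin{align}\label{eq:S}
 S=\sum_j\kb{\xi F_j}{A_j\xi},\qquad\xi F_j=\alpha_j(\Gamma'+\mu)^{-1}\xi A_j,
\end{align}
with $F_j$ centered and Hermitian and $\|\xi F_j\|_2\le\delta^{-O(1)}$.
The identity $\mu F_j=\alpha_jA_j-\sum_l\alpha_l\ip{A_l\xi}{\xi F_j}A_l$ shows that $\|F_j\|\le\delta^{-O(1)}\log2d$.

\paragraph{The low frequencies:}
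Put $x_a=P_-Y_a\xi$, $\Gamma_-=\sum_a\kb{x_a}{x_a}$ and $S_-=\Gamma_-(\Gamma_-+\mu)^{-1}$.
Then $S_-$ is a positive contraction, and $\|(I-S_-)x_a\|_2\le\sqrt\mu\le\delta$ by the same argument as above.
We can write $S_-v=B_v\xi$, where
\begin{align*}
 B_v=\sum_a\ip{x_a}{(\Gamma_-+\mu)^{-1}v}\,P_-Y_a
\end{align*}
is centered and complex-linear in~$v$.
By Lemma~\ref{lem:cutoff}, $\|B_v\|\le\delta^{-O(1)}\log(2d)\|v\|_2$ and $\|B_v^\dagger\xi\|_2\le\delta\|v\|_2$.

Since $S$ and $S_-$ act on the orthogonal ranges of $P_0$ and $P_-$, their sum $T$ satisfies
\begin{align}\label{eq:T}
 \|T\|\le1+2\delta,\qquad\|TY_a\xi-Y_a\xi\|_2=O(\delta).
\end{align}

\paragraph{The observables:}
Let $\cK$ be the complex span of the $\xi F_j$ and the~$x_a$. It contains the range of~$T$.
With $c^2=1+\frac4\delta\sum_j\|A_j\xi\|_2^2$, define
\begin{align*}
 E_j=cF_j,\qquad O_v=\sum_j\Re\ip{\xi F_j}v\,A_j+B_v+B_v^\dagger.
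\end{align*}
The size bounds follow from the estimates above.
Since $\Im\ip{\xi F_j}v=c^{-1}\Re\ip{g_j}v$, equation~\eqref{eq:S} gives
\begin{align}\label{eq:three}
 O_v\xi=T^\dagger v-\frac ic\sum_j\Re\ip{g_j}v\,A_j\xi+B_v^\dagger\xi.
\end{align}
Taking the inner product with $Y_a\xi$ and using~\eqref{eq:T} proves the claim on the means, with $h_{aj}=c^{-1}\Re\ip{-iA_j\xi}{Y_a\xi}$.

For the covariances, take $v_k\in\cK$ and $c_k\in\C$, and put $v_+=\sum_kc_kv_k$ and $v_-=\sum_k\bar c_kv_k$.
We apply $\|x+y+z\|_2^2\le(1+\delta)\|x\|_2^2+\frac4\delta(\|y\|_2^2+\|z\|_2^2)$ to the three terms in~\eqref{eq:three} and obtain
\begin{align*}
 \Bigl\|\sum_kc_kO_{v_k}\xi\Bigr\|_2^2\le(1+O(\delta))\|v_+\|_2^2+\sum_j\Bigl|\sum_kc_k\Re\ip{g_j}{v_k}\Bigr|^2+4\delta\|v_-\|_2^2.
\end{align*}
This is the claim, because $\sum_{k,l}\bar c_kc_l\Re\ip{v_k}{v_l}=\frac12(\|v_+\|_2^2+\|v_-\|_2^2)$.
\end{proof}

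\subsection{Construction of the channel}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
Apply Lemma~\ref{lem:key}, and write $\mathsf Z(v,v')=\ip{O_v\xi}{O_{v'}\xi}$.
We describe the channel in three steps, none of which depends on $M$ or~$u$.
\begin{enumerate}
\item \emph{Coupling to a pointer.}
Regard $\cK$ as a real Euclidean space.
Prepare a pointer in the state $\phi\in L^2(\cK)$, where $\phi>0$ and $\phi^2$ is the centered Gaussian density with covariance $\delta^{-1}I$.
Controlled on the pointer position~$p$, apply $e^{iO_p/\sqrt{n'}}$ to each copy, and then discard the copies.

To compute the state of the pointer, purify each copy by~$M$.
Let $\bar O_p=O_p-\tr\rho O_p$.
The imaginary part of $\ip M{e^{i\bar O_p/\sqrt{n'}}M}$ is $O(\|O_p\|^3n^{-3/2})$.
By Lemma~\ref{lem:coherent}, the isometry $V_M$ thus maps $(e^{iO_p/\sqrt{n'}}M)^{\ot n'}$ to
\begin{align*}
 e^{i\sqrt{n'}\tr\rho O_p}\coh(i\bar O_pM)
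\end{align*}
up to an error $O((1+\|O_p\|)^3/\sqrt n)$.
Put $z_0=\sqrt{n'/n}\sum_au_az_a$.
By~\eqref{eq:near}, both $|\sqrt{n'}\tr\rho O_p-2\Re\ip p{z_0}|$ and $\|\bar O_pM-O_p\xi\|_2$ are $O(b^2\|O_p\|/\sqrt n)$.
So after applying~$V_M$, which acts only on discarded systems, the joint state is close to the vector-valued function
\begin{align*}
 \Xi(p)=\phi(p)\,e^{2i\Re\ip p{z_0}}\coh(iO_p\xi).
\end{align*}
The error at~$p$ is $\phi(p)\cdot O(b^2(1+\|O_p\|)^3/\sqrt n)$.
Its $L^2$ norm is $(\delta^{-1}\log2d)^{O(1)}/\sqrt n\le\eps$, so we may continue with~$\Xi$.

\item \emph{Transfer to the memory.}
Define Weyl operators on the pointer by $(W'(v)\chi)(p)=e^{i\Im\mathsf Z(v,p)}\chi(p+v)$.
They satisfy the Weyl relations with $\varsigma=\Im\mathsf Z$.
By~\eqref{eq:overlap}, the $p$-dependent phases cancel in their expectation value:
\begin{align*}
 \ip\Xi{W'(v)\Xi}=\exp\bigl(2i\Re\ip v{z_0}-\tfrac12\mathsf Z(v,v)-\tfrac\delta8\|v\|_2^2\bigr).
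\end{align*}
Take $\mathsf N(v,v')=\Re\ip v{v'}+\mathsf C(v,v')-\Re\mathsf Z(v,v')$.
Condition~\eqref{eq:gaussian} is precisely the covariance bound of Lemma~\ref{lem:key}.
We apply the corresponding Gaussian channel and obtain a state on the Fock space over~$\cK$ in which $W(v)$ has expectation
\begin{align*}
 \exp\bigl(2i\Re\ip v{z_0}-\tfrac12\|v\|_2^2-\tfrac12\mathsf C(v,v)-\tfrac\delta8\|v\|_2^2\bigr).
\end{align*}
This is the mixture of coherent states at $z_0+\frac12\sum_j\gamma_jg_j+e$, where the $\gamma_j$ are independent standard Gaussians and $e$ is an independent isotropic Gaussian with $\Ex\|e\|_2^2=O(\delta\dim\cK)=O(\eps^2)$.

We drop~$e$ and substitute the approximation for the~$z_a$.
Since $\delta b\le\eps$ and $(1-\sqrt{n'/n})b\le\eps$, the state is within $O(\eps)$ of the mixture of coherent states at
\begin{align}\label{eq:points}
 z(w)=Y(u)\xi+i\xi E(w),\qquad E(w)=\sum_jw_jE_j,
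\end{align}
where $w\in\R^q$ is Gaussian with covariance $I/4$ and mean of length at most $\delta^{-O(1)}$.

At a further cost $O(\eps)$, we may restrict $w$ to a cube of side $\delta^{-O(1)}$ and round it to a grid of mesh $\delta^{O(1)}$.
This uses only the bound on $\|g_j\|_2$, which does not involve~$d$.
It leaves $\delta^{-O(q)}=2^{O(D\log^3(1/\delta))}$ values of~$w$.
The resulting state has mean particle number at most $\delta^{-O(1)}$.
By Markov's inequality and gentle measurement, cutting off the particle number at a suitable $\delta^{-O(1)}$, with a reset to the vacuum on failure, costs another $O(\eps)$.
This cutoff completes~$\mathcal E$, and the memory has dimension $\delta^{-O(\dim\cK)}$.

\item \emph{Writing out the purifications.}
Let $\mathcal D[X]=V_\xi^\dagger XV_\xi+\tr[(I-V_\xi V_\xi^\dagger)X]\,[\xi]^{\ot n}$, now with $n$ copies.
For each grid point~$w$, the vector $Me^{iE(w)/\sqrt n}$ is an exact purification of~$\rho$.
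By~\eqref{eq:near} and~\eqref{eq:points}, it satisfies the hypothesis of Lemma~\ref{lem:coherent} with $\zeta=\xi$, $z=z(w)$ and $B=O(b+\|E(w)\|)\le(\delta^{-1}\log2d)^{O(1)}$.
Hence $\mathcal D$ maps the coherent state at $z(w)$ to within $\eps$ of $[Me^{iE(w)/\sqrt n}]^{\ot n}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa=\eps^3/(64DL^4)$, $R=2L/\sqrt{\eps\kappa}$ and $b=2L\sqrt D\,R$, so that $2\kappa=\eps/b$.
Fix a maximal $n^{-1/2}$-separated subset of~$\Theta$.
By a volume comparison it has at most $(1+2\sqrt n\operatorname{diam}\Theta)^D$ points, of which at most $(1+2R)^D$ lie within $R/\sqrt n$ of any given~$\theta$.
Run the estimator from~(R2) on $\lceil\kappa n\rceil\le2\kappa n$ copies, and store the point $\theta_0$ of the subset nearest to the outcome.
With probability at least $1-\eps$, the difference $v=\theta-\theta_0$ has length at most $R/\sqrt n$.

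In this event, solve $\dot M(t)=Y_{\theta_0+tv}(v)M(t)$ with $M(0)=\sqrt{\rho_{\theta_0}}$.
The matrices $M(t)M(t)^\dagger$ and $\rho_{\theta_0+tv}$ solve the same linear initial value problem, so they are equal.
Thus $M=M(1)$ purifies~$\rho_\theta$, and (R1) gives
\begin{align*}
 \|M-M(0)-Y_{\theta_0}(v)M(0)\|_2\le\int_0^12tL^2|v|^2\,dt\le L^2R^2/n.
\end{align*}
Choose an invertible state $\sigma$, depending only on $\theta_0$ and~$n$, with $\|\sqrt\sigma-M(0)\|_2\le1/n$.
Put $Y_a=(Y_a(\theta_0)-\tr\sigma Y_a(\theta_0))/2L$ and $u=2L\sqrt n\,v$.
These replacements add at most $4/n$ to the last bound, so~\eqref{eq:near} holds.
We apply the channels of Theorem~\ref{thm:local} to the remaining copies.

The total error is $O(\eps)$, and the number of purifications involved is at most $(1+2R)^D\cdot2^{O(D\log^3(Db/\eps))}$.
Since $R$ and $b$ are polynomial in $DL/\eps$, the theorem follows after rescaling~$\eps$.
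\end{proof}

\subsection{Examples}\label{sub:examples}
\paragraph{Smooth families:}
Suppose that $\theta\mapsto\rho_\theta$ is a smooth injective immersion on a neighborhood of~$\Theta$ and that the rank of $\rho_\theta$ is constant.
The pseudoinverse of $X\mapsto X\rho_\theta+\rho_\theta X$ is then smooth in~$\theta$, and applying it to $\partial_a\rho_\theta$ gives~(R1).
By compactness, $\theta$ is a Lipschitz function of~$\rho_\theta$, so ordinary tomography gives~(R2).
At any fixed positive error, such a family can therefore be purified with an amount of randomness that stays bounded as $n\to\infty$.

\paragraph{Classical families:}
If the $Y_a$ commute with~$\sigma$, only the frequency zero occurs and $\cK$ is spanned by the vectors~$Y_a\xi$.
For diagonal states, the purifications produced by Theorem~\ref{thm:local} differ by diagonal phases, generated by a random linear combination of the~$Y_a$.

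\section{Limits on random purification}
\subsection{Exact channels}
We use the Koashi--Imoto theorem in the following form~\cite{KI02,HJPW04}.
For any set of invertible states on a finite-dimensional space, there is a decomposition $\bigoplus_j\mathcal H_j\ot\mathcal H_j'$ in which every member has the form $\bigoplus_jA_j\ot\beta_j$, with states $\beta_j$ common to all members.
Moreover, any Stinespring isometry of a channel that fixes all members has the form $\bigoplus_jI\ot V_j$, where $V_j$ maps $\mathcal H_j'$ to $\mathcal H_j'$ tensored with the environment.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\rho_n=\rho^{\ot n}$, and omit identities on the reference.
If $\Psi_\rho=\int[\sqrt\rho\,U]^{\ot n}d\nu_\rho(U)$, put
\begin{align*}
 \Phi_\rho=\rho_n^{-1/2}\Psi_\rho\,\rho_n^{-1/2}=\int[U]^{\ot n}d\nu_\rho(U).
\end{align*}
Condition~\eqref{eq:exact} says that $\Phi_\rho$ is independent of~$\rho$ and commutes with $g^{\ot n}$ for all $g\in G_\cF$.

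Suppose that $\cP$ exists.
Followed by the partial trace over the reference, it fixes every $\rho_n=\bigoplus_jA_j(\rho)\ot\beta_j$.
Hence $\Psi_\rho=\bigoplus_jA_j(\rho)\ot\beta_j'$, with extensions $\beta_j'$ of $\beta_j$ that do not depend on~$\rho$.
Therefore $\Phi_\rho=\bigoplus_jI\ot\beta_j^{-1/2}\beta_j'\beta_j^{-1/2}$.
This is independent of~$\rho$ and commutes with $\rho_n^{it}\sigma_n^{-it}=\bigoplus_jA_j(\rho)^{it}A_j(\sigma)^{-it}\ot I$.

Conversely, assume~\eqref{eq:exact}, fix $\sigma\in\cF$, and let $\Delta$ be the modular operator of~$\sigma_n$.
The group $G_\cF$ is normalized by~$\sigma^{it}$.
So the span $\mathcal A$ of the operators $g^{\ot n}$ is invariant under~$\Delta^{it}$, and hence under all complex powers of~$\Delta$.
Since $\mathcal A$ commutes with~$\Phi_\sigma$, we have $\Psi_\sigma a=(\Delta a)\Psi_\sigma$ for $a\in\mathcal A$.
Expanding $a$ in eigenvectors of~$\Delta$ gives $\Psi_\sigma^{1/2}a=(\Delta^{1/2}a)\Psi_\sigma^{1/2}$.
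By analytic continuation, $a=\sigma_n^{-1/2}\rho_n^{1/2}$ lies in~$\mathcal A$.
The Petz channel $\cP[X]=\Psi_\sigma^{1/2}\sigma_n^{-1/2}X\sigma_n^{-1/2}\Psi_\sigma^{1/2}$ thus maps $\rho_n$ to
$\Psi_\sigma^{1/2}aa^\dagger\Psi_\sigma^{1/2}=\rho_n^{1/2}\Phi_\sigma\rho_n^{1/2}=\Psi_\rho$.
\end{proof}

\subsection{Randomness lower bound}
The output of a purification channel has no more Fisher information than its input, while its marginal already has almost as much.
We will deduce that the output is almost invariant in many gauge directions, which forces its rank to be large.

For an integer $\ell\ge1$, put $Q=D\ell^2$.
The Hilbert space is a direct sum of $Q$ copies of~$\C^2$, indexed by $1\le a\le D$ and $1\le j\le\ell^2$.
Let $X_{aj}$ be the Pauli $X$ operator on block $(a,j)$, extended by zero, and let $Y_a=\sum_jX_{aj}$.
Define
\begin{align}\label{eq:hard}
 \sigma=\frac1Q\bigoplus_{a,j}\frac{\operatorname{diag}(1,e^{-j/\ell})}{1+e^{-j/\ell}},\qquad\rho_\theta\propto e^{Y(\theta)}\sigma e^{Y(\theta)},\qquad\theta\in[-1,1]^D.
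\end{align}
As the $Y_a$ commute, (R1) holds with $Y_a-\tr\rho_\theta Y_a$ and a constant~$L$.
Measuring them jointly gives the outcome $(a,\pm)$ with probability proportional to $e^{\pm2\theta_a}$.
The parameter is an $O(D)$-Lipschitz function of this distribution, so the family is $O(D)$-regular.

Suppose that $\cP$ purifies $n$ copies with error~$\eps$.
Let $\Psi=\sum_i\pi_i[\xi U_i]^{\ot n}$ be the mixture that approximates $\cP[\sigma^{\ot n}]$.
For a matrix~$X$, write $\widetilde X=n^{-1/2}\sum_{k=1}^nX^{(k)}$, where $X^{(k)}$ acts on copy~$k$, and define
\begin{align*}
 \cL(X)=\sum_i\pi_i\Bigl(\kb{\xi^{\ot n}\widetilde XU_i^{\ot n}}{(\xi U_i)^{\ot n}}-\kb{(\xi U_i)^{\ot n}}{\xi^{\ot n}\widetilde X^\dagger U_i^{\ot n}}\Bigr).
\end{align*}
This is complex-linear in~$X$.
For Hermitian~$X$, the operator $i\cL(X)$ is the derivative of $\Psi$ under $U_i\mapsto e^{itX/\sqrt n}U_i$.
We will use that, for a centered Hermitian~$X$, the fourth moment of $\widetilde X$ in the product state is $O(\|X\|^4)$.

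\begin{lem}\label{lem:invariance}
There is a universal constant $C_1$ such that $\|\cL(X_{aj})\|_1\le e^{C_1\ell}\eps^{1/8}$ for all $a$ and~$j$.
\end{lem}
\begin{proof}
Fix~$a$. We write $O^*$ for bounds that hold up to a factor $e^{O(\ell)}$.
For $|u|\le1$, let $\varrho(u)$ be the $n$-th tensor power of $\rho_\theta$, where $\theta_a=u/\sqrt n$ and the other coordinates vanish.
Let $\tau(u)=\cP[\varrho(u)]$.
The fourth moment bound gives $\|\varrho''(u)\|_1=O(1)$.
The marginal of $\tau(u)$ is within $2\eps$ of $\varrho(u)$ in trace norm.
By Taylor's theorem with step~$\sqrt\eps$, the marginal of $\tau'(0)$ is within $O(\sqrt\eps)$ of $\varrho'(0)$.
From now on we omit the argument $u=0$.

For $|\lambda|\le\ell$, put $p=e^\lambda/(1+e^\lambda)$.
For a state~$\chi$, define the semi-inner product $\ip FG_\chi=\tr F^\dagger(pG\chi+(1-p)\chi G)$.
The centered matrix
\begin{align*}
 Z=\frac{1+e^\omega}{p+(1-p)e^\omega}\,Y_a
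\end{align*}
has norm $O^*(1)$ and satisfies $pZ\sigma+(1-p)\sigma Z=Y_a\sigma+\sigma Y_a$.
Hence $\tr F^\dagger\varrho'=\ip F{\widetilde Z}_\varrho$ for all~$F$.
Let $I_\lambda=\|\widetilde Z\|_\varrho^2=O^*(1)$.
The Kadison--Schwarz inequality for the adjoint of~$\cP$ gives
\begin{align*}
 |\tr F^\dagger\tau'|\le\sqrt{I_\lambda}\,\|\cP^\dagger[F]\|_\varrho\le\sqrt{I_\lambda}\,\|F\|_\tau.
\end{align*}
So there is an operator $G$ with $\|G\|_\tau^2\le I_\lambda$ and $\tr F^\dagger\tau'=\ip FG_\tau$ for all~$F$.

Let $\widehat Z$ be obtained from $\widetilde Z$ by clipping the spectra of its real and imaginary parts at $\pm\eps^{-1/4}$.
By the fourth moment bound, $\widehat Z-\widetilde Z$ and its adjoint have second moments $O^*(\eps^{1/2})$ in~$\varrho$.
Since $\widehat Z$ acts on the system alone, the estimates on the marginals give
\begin{align*}
 \ip{\widehat Z}G_\tau=\tr\widehat Z^\dagger\tau'=I_\lambda+O^*(\eps^{1/4}),\qquad\|\widehat Z\|_\tau^2=I_\lambda+O^*(\eps^{1/4}).
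\end{align*}
It follows that $\|G-\widehat Z\|_\tau=O^*(\eps^{1/8})$.
Testing against all $F$ with $\|F\|\le1$, we get $\|\tau'-p\widehat Z\tau-(1-p)\tau\widehat Z\|_1=O^*(\eps^{1/8})$.
We replace $\tau$ by~$\Psi$, at cost $O(\eps^{3/4})$.
Since $\Psi$ has marginal exactly~$\varrho$, we can then replace $\widehat Z$ by~$\widetilde Z$, at cost $O^*(\eps^{1/4})$.
Thus
\begin{align}\label{eq:score}
 \|\tau'-p\widetilde Z\Psi-(1-p)\Psi\widetilde Z\|_1=O^*(\eps^{1/8}).
\end{align}

For $\lambda=0$ we have $Z=2Y_a$.
Subtracting this case from~\eqref{eq:score} eliminates $\tau'$ and leaves $\|\widetilde A\Psi+\Psi\widetilde B\|_1=O^*(\eps^{1/8})$, where $A=pZ-Y_a$ and $B=(1-p)Z-Y_a$.
These matrices satisfy $A\sigma+\sigma B=0$.
Therefore $A\xi=\xi N_\lambda$ and $B^\dagger\xi=-\xi N_\lambda^\dagger$, with
\begin{align*}
 N_\lambda=\Delta^{-1/2}A=\sinh(\lambda/2)\,\sech\bigl((\omega-\lambda)/2\bigr)\,Y_a.
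\end{align*}
This means that $\widetilde A\Psi+\Psi\widetilde B=\cL(N_\lambda)$.

Finally, write $Y_a=\sum_{0<|j|\le\ell^2}e_j$, where $e_j$ is the matrix unit with $\omega e_j=(j/\ell)e_j$.
For $0<|k|\le\ell^2$,
\begin{align*}
 N_{k/\ell}=\sinh\Bigl(\frac k{2\ell}\Bigr)\sum_j\sech\Bigl(\frac{j-k}{2\ell}\Bigr)e_j.
\end{align*}
The matrix $(\sech\frac{j-k}{2\ell})_{j,k}$ is a principal submatrix of an infinite Toeplitz matrix.
By Poisson summation, the symbol of the latter is $2\pi\ell\sum_{m\in\mathbb Z}\sech(\pi\ell(x+2\pi m))\ge e^{-\pi^2\ell}$.
So the inverse of our matrix has norm at most $e^{\pi^2\ell}$.
Each $X_{aj}=e_j+e_{-j}$ is thus a linear combination of the $N_{k/\ell}$ with coefficients $O^*(1)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the family~\eqref{eq:hard} with $\ell=\lfloor\log(1/\eps)/(16C_1)\rfloor$, so that the bound of Lemma~\ref{lem:invariance} is at most $\gamma=\eps^{1/16}$.
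Suppose that a fixed number $s$ of bits suffices for infinitely many~$n$.
For $w\in\R^Q$, put $X(w)=\sum_{a,j}w_{aj}X_{aj}$ and
\begin{align*}
 \psi_{i,w}=(\xi e^{iX(w)/\sqrt n}U_i)^{\ot n},\qquad\Psi_w=\sum_i\pi_i[\psi_{i,w}].
\end{align*}
The second derivative of $t\mapsto\Psi_{tw}$ is bounded uniformly in~$n$, again by fourth moments.
So Lemma~\ref{lem:invariance} gives $\|\Psi_{tw}-\Psi\|_1\le t\gamma|w|_1+O(t^2|w|^2)$ for $t\ge0$.

We now extend this bound to large shifts.
The $U_i$ involve at most $d2^s$ dimensions of the reference, so we may regard them as matrices of a fixed size and pass to a subsequence of~$n$ along which they converge.
Group together those indices whose limits agree up to a phase, and fix $v,w$.
Vectors from different groups are asymptotically orthogonal.
Within a group with limit~$U$, the reference unitary $(e^{iU^\dagger X(v)U/\sqrt n})^{\ot n}$ maps every $\psi_{i,w}$ to $\psi_{i,w+v}$ up to a phase and an error~$o(1)$, because the error on each copy is $o(n^{-1/2})$.
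Hence $\|\Psi_{v+w}-\Psi_v\|_1=\|\Psi_w-\Psi\|_1+o(1)$.
Cutting the segment from $0$ to $w$ into many equal pieces, we conclude that
\begin{align}\label{eq:shift}
 \limsup_n\|\Psi_w-\Psi\|_1\le\gamma|w|_1.
\end{align}

Let $w$ and $w'$ be independent, with independent centered Gaussian coordinates of standard deviation $1/(Q\gamma)$, and put $\bar\Psi=\Ex\Psi_w$.
Let $\Pi$ be the support projection of~$\Psi$, which has rank at most~$2^s$.
By~\eqref{eq:shift} and Fatou's lemma, $\tr\Pi\bar\Psi\ge\frac12-o(1)$.
On the other hand, by convexity of the Hilbert--Schmidt norm,
\begin{align*}
 \|\bar\Psi\|^2\le\|\bar\Psi\|_2^2\le\Ex\bigl|\tr\sigma e^{iX(w-w')/\sqrt n}\bigr|^{2n}\longrightarrow\Ex e^{-|w-w'|^2/Q}=\Bigl(1+\frac4{Q^3\gamma^2}\Bigr)^{-Q/2}.
\end{align*}
Therefore $2^s\ge\frac12(Q^3\gamma^2)^{-Q/4}$.
If $\eps\le(2D)^{-C}$ with $C$ large, then $Q^3\le1/\gamma$, and so $s\ge\frac Q4\log_2(1/\gamma)-1=\Omega(D\log^3(1/\eps))$.
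Any smaller $s$ can suffice for only finitely many~$n$.
\end{proof}

\section{Random purification and compression for thermal states}
To verify regularity we use two known results.
The first is quantum belief propagation~\cite{Has07,AAKS21}: there is an exponentially decaying probability density $\varphi$ on~$\R$ such that, for all Hermitian $H$ and~$V$,
\begin{align*}
 \frac d{dx}\Big|_{x=0}e^{-H-xV}=-\tfrac12\bigl\{\Phi_H(V),e^{-H}\bigr\},\qquad\Phi_H(V)=\int\varphi(t)\,e^{-itH}Ve^{itH}\,dt.
\end{align*}
The second is strong convexity~\cite{AAKS21}: for a bounded-range Hamiltonian on a lattice of $N$ qubits, with Pauli coefficients bounded by a constant~$\beta$, the Hessian of the log-partition function with respect to these coefficients is at least $\Omega(1/N)$ times the identity.

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
By the first result, we can take $Y_\theta(v)=-\frac12(\Phi_{H(\theta)}(H(v))-\tr\rho_\theta H(v))$, which has norm at most $\|H(v)\|=O(N)|v|$.
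This also shows that $\|\rho_\theta-\rho_{\theta'}\|_1=O(N)|\theta-\theta'|$.
Together with $\|e^{itH}-e^{itH'}\|\le|t|\,\|H-H'\|$, we obtain (R1) with $L=O(N)$.

Strong convexity persists when couplings are tied together.
So $\theta$ is an $O(N)$-Lipschitz function of the vector of expectation values $\tr\rho_\theta H_a$.
Measuring a uniformly random Pauli term on each of $m$ copies estimates this vector with mean square error $\operatorname{poly}(N)/m$.
Choosing the parameter that fits the estimate best gives (R2) with $L=\operatorname{poly}(N)$.

The first claim now follows from Theorem~\ref{thm:main}.
For the second, store the memory through which the channel factors, and discard the reference systems after decoding.
For the third, note that $\rho_0$ is maximally mixed.
So $G_\cF$ contains all $e^{itH_a}$ up to phases, and hence all unitaries up to phases.
By Theorem~\ref{thm:exact}, the support of any exact output contains the vectors $(\sqrt\rho\,gU)^{\ot n}$ for some coisometry~$U$ and all unitaries~$g$.
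These span a space of dimension $\dim\Sym^n(\cM)=\binom{n+4^N-1}n\ge(4^N/n)^n\ge2^{nN}$.
\end{proof}

\end{document}
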